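# Exact Constants in the Adaptive Estimation of the Mode of a Multivariate Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the location of the global mode of a density on $\mathbf R^d$ whose smoothness $s>2$ at the mode is unknown. For a nonsingular Hessian, Klemelä (2005) obtained the adaptive rate $(\log n/n)^{(s-1)/(2s+d)}$. We find the exact constant of the $p$th moment risk, optimal among estimators that attain these rates for all $s$. One estimator attains the constant for every fixed $s$, on Taylor, Hölder and Sobolev ($L_u$, $u>d$) classes at once, without knowing any parameter of the class. Away from the mode we need only a margin below the maximum and a moment of order $2p$. The same estimator handles a singular Hessian when the order of flatness $\beta$ of the peak is less than $s$. The rate is then raised to the power $1/(\beta-1)$, and the constant is exact among adaptive estimators whose error is inversely proportional to the curvature of the peak.

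**Mathematics Subject Classifications:** 62G05, 62G20

**Key Words:** Adaptive estimation, Degenerate mode, Exact constant, Optimal recovery.

## 1 Introduction

How accurately a mode can be located depends on the smoothness of the density and on the shape of its peak. Usually neither is known. We determine the asymptotically exact cost of not knowing the smoothness, with an estimator that also adjusts to the shape.

The kernel estimator of the mode goes back to Parzen (1962). For known smoothness $s$ and a nonsingular Hessian the minimax rate is $n^{-(s-1)/(2s+d)}$; see Hasminskii (1979), Tsybakov (1990) and Donoho and Liu (1991). Vieu (1996) and Mokkadem and Pelletier (2003) allow degenerate modes, with bandwidths chosen in advance. Rates for other estimators are given by Dasgupta and Kpotufe (2014) and Sinha and Tosh (2026).

Lepski (1992) showed in univariate white noise that unknown smoothness replaces $n$ by $n/\log n$ in the rate. Klemelä (2005), the work closest to ours, treated multivariate densities that are strongly concave on a bounded support. His threshold depends on the constants of the class, and his bounds hold up to unspecified factors. Shiotani, Hayashi and Koike (2026) use a related method for point processes. Arias-Castro, Qiao and Zheng (2022) adapt to the exponent $\beta$ of a peak lying between two multiples of $-|x|^\beta$. Their rate $n^{-1/(2\beta+d)}$ makes no use of further smoothness.

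Exact adaptive constants are known for real valued linear functionals; see Lepski and Spokoiny (1997), Tsybakov (1998), Butucea (2001) and Klemelä and Tsybakov (2001). The estimators there use kernels that solve an optimal recovery problem for the chosen scale of classes. We know of no corresponding result for the location of a smooth mode.

We prove that for a nonsingular Hessian the exact adaptive error is

$$\frac{A}{\lambda_f}\,L^{\frac{d+2}{2s+d}}\left(\frac{p(d+2)f(x_f)}{2s+d}\cdot\frac{\log n}{n}\right)^{\frac{s-1}{2s+d}}.$$

Here $x_f$ is the mode, $\lambda_f$ is the smallest eigenvalue of minus the Hessian at $x_f$, $L$ is the radius of the smoothness class, and $A$ is the value of an optimal recovery problem. The density may have other local modes, discontinuities and unbounded support. We give the corresponding formula for every singular peak whose order of flatness is less than $s$, concave or not. Our results concern fixed $s$ or compact ranges of $s$. Klemelä states his rate uniformly over a range growing with $n$, and Proposition 3 shows that this uniformity cannot hold in general.

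The estimator tests, at increasing bandwidths, whether a candidate point could be the mode. Comparing bandwidths is the idea of Lepski (1990), intersecting confidence sets is that of Goldenshluger and Nemirovski (1997), and choosing a window by the fit of a polynomial appears in Spokoiny (1998). Our additional step is a chi-square test against polynomials that have a critical point at the candidate. This test replaces the optimal kernel, which is why one estimator serves all the scales.

We write $|x|$ for the Euclidean norm, $|I|$ for the volume of a set, $Df$ and $D^2f$ for the gradient and the Hessian, and $\|\cdot\|_u$ for the $L_u$ norm. The relation $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that the ratio stays between positive constants.

Section 2 contains the results, Section 3 examples, and Section 4 the proofs.

## 2 Results

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbf R^d$, and let $\mathbb P_n$ be their empirical measure. Fix $d\ge1$ and $p\ge1$, and put

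$$r_s=\frac{s-1}{2s+d},\qquad \varphi_{n,s}=(\log n/n)^{r_s}.$$

We describe smoothness by the set of permitted Taylor remainders.

**Definition 1** *A set $\mathcal R$ of Borel functions on $\mathbf R^d$ is a REMAINDER SET of order $s>2$ if:*

1. *$|R(z)|\le C_{\mathcal R}|z|^s$ for all $R\in\mathcal R$ and all $z$;*
2. *with $R$, it contains $t^sR(O\,\cdot/t)$ for every $t>0$ and every orthogonal matrix $O$;*
3. *every sequence in $\mathcal R$ has a subsequence converging to a member of $\mathcal R$ weakly in $L_2$ of each ball;*
4. *the following number is positive:*

$$A(\mathcal R)=\sup\{|DS(0)| : S\text{ a polynomial of degree}\le s,\ R\in\mathcal R,\ \|S+R\|_2\le1\}.\tag{1}$$

By item 1 the feasible polynomials form a bounded set, so by item 3 the supremum is finite and attained. It is a modulus of continuity in the sense of Donoho and Liu (1991), except that degree $s$ is allowed when $s$ is an integer. The basic example is the Taylor set $\mathcal T_s=\{R:|R(z)|\le|z|^s\}$. Hölder and Sobolev examples are in Section 3.

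For $L>0$, $2\le\beta<s$ and $\gamma\ge1$, let $\mathcal F(\mathcal R,L,\beta,\gamma)$ consist of the densities satisfying the following assumption.

**Assumption 1** *There is a point $x_f$ such that, with $M_f=f(x_f)$:*

1. *$M_f\le\gamma$ and $\int|x-x_f|^{2p}f(x)\,dx\le\gamma$;*
2. *$f(x_f+x)\le M_f-\gamma^{-1}\min(|x|,1)^\beta$ for all $x$;*
3. *$f(x_f+x)=P_f(x)+LR(x)$ for $|x|\le1/\gamma$, where $R\in\mathcal R$ and $P_f$ is a polynomial of degree less than $s$.*

**Remark 1.** Klemelä's class $\mathcal F_s$ requires $|f(x_f+x)-P_f(x)|\le L^*|x|^s$ on $\mathbf R^d$, a bounded height, and a convex support of bounded diameter. On the support, the Hessian and its inverse must be bounded, and the Hessian must have a given modulus of continuity $\Delta$. The Hessian is then uniformly negative definite on the support. Hence $\mathcal F_s\subset\mathcal F(\mathcal T_s,L^*,2,\gamma)$ for some $\gamma$ not depending on $s$.

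Call a polynomial $P$ a *peak* if $P(0)>0$ and $P$ has a strict local maximum at $0$. Every $P_f$ is a peak. By Lemma 4 below, there are $a_P>0$ and $\beta_P\ge2$ such that

$$\min_{|x|=t}\{P(0)-P(x)\}\sim a_Pt^{\beta_P},\qquad t\to0.\tag{2}$$

We call $\beta_P$ the order of flatness. If $-D^2P(0)$ has smallest eigenvalue $\lambda>0$, then $\beta_P=2$ and $a_P=\lambda/2$.

With $M=P(0)$, define

$$\varepsilon_n^2=\frac{p(d+2)M}{2s+d}\cdot\frac{\log n}{n},\qquad \psi_n(P)=A(\mathcal R)L^{1-2r_s}\varepsilon_n^{2r_s},\qquad \Psi_n(P)=\left(\frac{\psi_n(P)}{a_P\beta_P}\right)^{\frac1{\beta_P-1}}.\tag{3}$$

The normalized risk of an estimator $x_n$ over $\mathcal G\subset\mathcal F(\mathcal R,L,\beta,\gamma)$ is

$$\operatorname{Risk}_n(x_n,\mathcal G)=\sup_{f\in\mathcal G}\mathbb E_f\left(\frac{|x_n-x_f|}{\Psi_n(P_f)}\right)^p.$$

For a peak with $\deg P<s$ and $\beta_P<s$, put

$$\mathcal F^P=\{f\in\mathcal F(\mathcal R,L,\beta_P,\gamma):P_f=P\}.$$

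Finally, define the curvature

$$\mu_f=\inf_{x\ne0}\frac{M_f-f(x_f+x)}{\min(|x|,1)^2}.$$

**Definition 2** *An estimator $x_n$ is RATE ADAPTIVE for the exponent $\beta$ if, for all $s>\beta$, $L>0$ and $\gamma\ge1$,*

$$\sup_{f\in\mathcal F(\mathcal T_s,L,\beta,\gamma)}\mathbb E_f\big(\mu_f|x_n-x_f|\big)^p\le n^{-pr_s+o(1)}.\tag{4}$$

For $\beta=2$ we have $1/\gamma\le\mu_f\le\gamma$, so (4) asks only for the minimax rate up to a factor $n^{o(1)}$. For $\beta>2$ it asks that the error grow at most like $1/\mu_f$ as the peak flattens.

The lower bound holds separately at every peak.

**Theorem 1** *Let $\mathcal R$ be a remainder set of order $s$, let $L>0$, and let $P$ be a peak with $\deg P<s$ and $\beta_P<s$. For all sufficiently large $\gamma$, every estimator that is rate adaptive for the exponent $\beta_P$ satisfies*

$$\liminf_{n\to\infty}\operatorname{Risk}_n(x_n,\mathcal F^P)\ge1.$$

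The proof is in Section 4.3. We now construct an estimator attaining this bound. For $n\ge3$ put

$$\ell=\log n,\qquad w=\lceil\ell^{1/(2d+8)}\rceil,\qquad m=\lceil(\log w)^{1/2}\rceil,\qquad h_0=n^{-1/(d+4)},$$

and let $\mathcal H=\{h_0,2h_0,4h_0,\dots\}\cap(0,1]$.

*Candidates.* Let $\bar f(x)=h_0^{-d}\,\mathbb P_n(x+h_0[-\frac12,\frac12)^d)$. Let $G$ be the set of points of the lattice $n^{-1}\mathbf Z^d$ within distance $n$ of $X_1$. Put

$$\hat M=\max_{G}\bar f,\qquad G_0=\{x\in G:\bar f(x)\ge\hat M-\ell h_0^2\}.$$

*Kernel statistics.* Fix a real Schwartz function $K$ whose Fourier transform equals one near the origin. Put $K_h=h^{-d}K(\cdot/h)$ and

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \sigma_h=\Big(\frac{\ell}{nh^{d+2}}\Big)^{1/2},\qquad \tau_h=8\|DK\|_2\sqrt{(d+p)\hat M}\;\sigma_h.$$

*Chi-square statistic.* Split the cube $x+wh[-1,1)^d$ into $N=(2w^2)^d$ cubic cells $I$ of side $h/w$. Put

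$$\Gamma_h^2(x)=\min_Q\sum_I\frac1{|I|}\Big(\mathbb P_n(I)-\int_IQ\Big)^2,$$

where $Q$ ranges over the polynomials of degree at most $m$ with $DQ(x)=0$.

*Selection.* For $x\in G_0$ and $h\in\mathcal H$ consider three conditions:

- (a) $\hat f_h(y)-\hat f_h(x)\le\tau_h|y-x|$ for all $y\in G_0$;
- (b) $|D\hat f_{h/w}(x)|\le\sigma_h/w$;
- (c) $n\Gamma_h^2(x)\le p(d+2)\hat M\log(1/h)$.

We *accept* $x$ at $h_0$ if (a) holds. We accept it at $h>h_0$ if (a) holds together with at least one of (b) and (c). The estimator $x_n^*$ is a point of $G_0$ accepted along the longest initial segment $h_0,2h_0,\dots$ of $\mathcal H$, with ties broken lexicographically. It depends only on the data, $p$ and $K$.

**Theorem 2** *Let $L>0$ and $\gamma\ge1$.*

*(i) For $2\le\beta<s_1\le s_2<\infty$,*

$$\limsup_{n\to\infty}\ \sup_{s_1\le s\le s_2}\ \sup_{f\in\mathcal F(\mathcal T_s,L,\beta,\gamma)}\mathbb E_f\left(\frac{\mu_f|x_n^*-x_f|}{\varphi_{n,s}}+\frac{|x_n^*-x_f|}{\varphi_{n,s}^{1/(\beta-1)}}\right)^p<\infty.$$

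*In particular, $x_n^*$ is rate adaptive for every exponent.*

*(ii) For every remainder set $\mathcal R$,*

$$\limsup_{n\to\infty}\operatorname{Risk}_n\big(x_n^*,\mathcal F(\mathcal R,L,2,\gamma)\big)\le1.$$

*(iii) For every remainder set of order $s$, and every peak with $\deg P<s$ and $\beta_P<s$,*

$$\limsup_{n\to\infty}\operatorname{Risk}_n(x_n^*,\mathcal F^P)\le1.$$

*(iv) For $\mathcal R=\mathcal T_s$, part (ii) holds uniformly over $L$ in compact subsets of $(0,\infty)$ and $s$ in compact subsets of $(2,\infty)\setminus\mathbf Z$.*

The proof is in Section 4.2. By Theorem 1, the risks in (ii) and (iii) converge to $1$ when $\gamma$ is large.

The restriction to bounded ranges of $s$ in (i) is necessary, already for the classes of Remark 1.

**Proposition 3** *Suppose that the density $f_0(x)=c_0(1-|x|^2/4)_+$ satisfies strictly the bounds on height, support, Hessian and inverse Hessian that define $\mathcal F_s$, and that $\Delta(\delta)\ge\delta$. If $s_*>2$ and $s_n\to\infty$, then every estimator satisfies*

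$$\limsup_{n\to\infty}\ \sup_{s_*\le s<s_n}\ \sup_{f\in\mathcal F_s}\mathbb E_f\big(|x_n-x_f|/\varphi_{n,s}\big)^p=\infty.$$

Thus the rate in Klemelä (2005) needs an unbounded factor depending on $s$ when the range grows. Section 4.4 gives the proof and explains the discrepancy.

We do not treat $s\le\beta$, or the exact risk when $s$ grows with $n$. Since $w$ and $m$ grow very slowly, we make no claim about moderate sample sizes.

## 3 Examples

In each example of a remainder set, item 4 of Definition 1 follows by taking for $S+R$ a small multiple of a smooth compactly supported function with nonzero gradient at $0$.

**Taylor classes.** Minimizing $|S+R|$ pointwise over $R\in\mathcal T_s$ gives the finite dimensional problem

$$A(\mathcal T_s)=\max\Big\{|DS(0)|:\ \deg S\le s,\ \int\big(|S(z)|-|z|^s\big)_+^2\,dz\le1\Big\}.\tag{5}$$

Extremal functions of this form are familiar from Sacks and Ylvisaker (1978). By convexity we may replace $S$ by its odd part. For $2<s<3$ we may therefore take $S(z)=bz_1$. In polar coordinates the integral equals $b^{1/r_s}J_s$, so

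$$A(\mathcal T_s)=J_s^{-r_s},\qquad J_s=\frac{4\pi^{(d-1)/2}(s-1)^2}{(d+2)(s+d+1)(2s+d)}\cdot\frac{\Gamma\big((1+1/r_s)/2\big)}{\Gamma\big((d+1/r_s)/2\big)},$$

where $\Gamma$ without a subscript is the gamma function.

**Hölder classes.** Let $k=\lceil s\rceil-1$. Take the functions whose derivatives of orders $0,\dots,k$ vanish at $0$ and which satisfy $|D^kR(x)-D^kR(y)|\le|x-y|^{s-k}$, with the Euclidean norm on tensors. They form a remainder set by Taylor's formula and the Arzelà–Ascoli theorem. The estimator attains the constant without our having to solve (1).

**Sobolev classes.** Let $k\ge3$, $d<u<\infty$ and $s=k-d/u$. Take the functions with $\|D^kR\|_u\le1$ whose derivatives of orders $0,\dots,k-1$ vanish at $0$. They form a remainder set by Morrey's inequality and the weak lower semicontinuity of the norm.

**Singular peaks.** For $P=M-x_1^2-x_2^4$ we have $\beta_P=4$ and $a_P=1$. For $s>4$ the exact error is therefore $(\psi_n(P)/4)^{1/3}$.

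The order of flatness can be fractional. For the nonconcave peak $P=M-(x_2^3-x_1^4)^2-x_1^6x_2^2$, the minimizers in (2) satisfy $|x_1|\sim t$ and $x_2\sim t^{4/3}$. Hence $\beta_P=26/3$ and $a_P=1$.

## 4 Proofs of the results

The letters $c$ and $C$ stand for positive constants that may change from line to line. Inequalities are asserted for sufficiently large $n$.

### 4.1 Preliminary Lemmas

We use two facts of real algebraic geometry; see Bochnak, Coste and Roy (1998). A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function on $(0,t_0)$ is, for small $t$, a convergent power series in $t^{1/k}$ for some integer $k$, and this series may be differentiated term by term.

**Lemma 4** *Let $P$ be a peak, $V=P(0)-P$ and $q(t)=\min_{|x|=t}V(x)$. There are $a>0$ and $\beta\ge2$ such that, as $t\to0$,*

$$q(t)\sim at^\beta,\qquad q'(t)\sim a\beta t^{\beta-1},\qquad q''(t)\sim a\beta(\beta-1)t^{\beta-2}.$$

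*Moreover, $|DP(x)|\ge(1-o(1))\,a\beta|x|^{\beta-1}$ as $x\to0$.*

*Proof.* The function $q$ is semialgebraic and $0<q(t)\le Ct^2$ for small $t$. This gives the first assertions.

Choose semialgebraically a minimizer $x(t)$ of $|DP|$ on the sphere of radius $t$. Expanding $x(t)/t$ shows that $|x'(t)|\to1$. Also $V(x(t))\sim bt^\alpha$ with $b>0$, and its derivative is asymptotic to $b\alpha t^{\alpha-1}$. Since $V(x(t))\ge q(t)$, either $0<\alpha<\beta$, or $\alpha=\beta$ and $b\ge a$. In both cases

$$|DP(x(t))|\,|x'(t)|\ge\frac{d}{dt}V(x(t))\ge(1-o(1))\,a\beta t^{\beta-1}.\qquad\square$$

The next lemma connects condition (c) with the constant $A(\mathcal R)$.

**Lemma 5** *Consider cubes with centres $z_n\to0$ and half sides $t_n\asymp w$, each split into $(2w^2)^d$ equal cubic cells. Let $\Pi$ replace a function by its average on each cell, and by zero outside the cube. Suppose that $\deg S_n\le m$, $R_n\in\mathcal R$ and $\limsup\|\Pi(S_n+R_n)\|_2\le1$. Then*

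$$\limsup_{n\to\infty}|DS_n(z_n)|\le A(\mathcal R).$$

*Proof.* Let $U(y)=S_n(z_n+t_ny)$. Write $[U]$ for the sum of the absolute values of its coefficients and $\|U\|$ for its norm in $L_2([-1,1]^d)$. Expansion in products of Legendre polynomials gives $[U]\le C^m\|U\|$, and $C^m=w^{o(1)}$.

In the variable $y$ the cells have side $w^{-2}$, and $|DU|\le Cm[U]$. Hence $\|U-\Pi U\|\le w^{-2+o(1)}\|U\|$. It follows that

$$[U]\le w^{o(1)}\|\Pi U\|\le w^{o(1)}t_n^{-d/2}\big(2+\|\Pi R_n\|_2\big)\le w^{s+o(1)}.$$

Write $S_n=S_n'+S_n''$, where $S_n'$ collects the powers of $z-z_n$ of degree at most $s$. On any fixed ball,

$$|S_n''|\le Cw^{s+o(1)-\lfloor s\rfloor-1}\to0.$$

Let $E$ be the union of the cells meeting the unit ball. The hypothesis and the bounds on $R_n$ and $S_n''$ give $\|\Pi S_n'\|_{L_2(E)}\le C$. Equivalence of norms on polynomials of degree at most $s$ gives

$$\|S_n'-\Pi S_n'\|_{L_2(E)}\le Cw^{-1}\|S_n'\|_{L_2(E)}.$$

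So the coefficients of $S_n'$ are bounded.

Every subsequence therefore has a further subsequence along which $S_n'\to S$ and $R_n\to R\in\mathcal R$ weakly on balls. For continuous compactly supported $\chi$,

$$\int(S+R)\chi=\lim\int(S_n+R_n)\,\Pi\chi=\lim\int\Pi(S_n+R_n)\,\chi\le\|\chi\|_2.$$

Thus $\|S+R\|_2\le1$. Since $DS_n(z_n)=DS_n'(z_n)\to DS(0)$, the claim follows from (1). $\square$

For lower bounds we use the change of measure argument of Lepski (1990); see also Brown and Low (1996).

**Lemma 6** *Let the densities $f_0,f_1$ depend on $n$, and let both lie between fixed positive constants wherever they differ. Put*

$$I_n=\int_{f_0\ne f_1}\frac{(f_1-f_0)^2}{2\min(f_0,f_1)},$$

*and suppose that $\limsup nI_n/\log n<\kappa$. If $\mathbb P_{f_0}(E_n)\le n^{-\kappa+o(1)}$, then $\mathbb P_{f_1}(E_n)\to0$.*

*Proof.* Let $Y=\log(f_1/f_0)(X_1)$. Taylor's formula gives

$$\mathbb E_{f_1}Y=\int\{f_1\log(f_1/f_0)-f_1+f_0\}\le I_n,\qquad \mathbb E_{f_1}Y^2\le CI_n.$$

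Take $\kappa'$ strictly between the limit superior and $\kappa$. By Chebyshev's inequality, the likelihood ratio of the sample is at most $n^{\kappa'}$ with $\mathbb P_{f_1}$-probability tending to one. Hence $\mathbb P_{f_1}(E_n)\le n^{\kappa'}\mathbb P_{f_0}(E_n)+o(1)\to0$. $\square$

### 4.2 Proof of Theorem 2

Let $f\in\mathcal F(\mathcal R,L,\beta,\gamma)$. All constants and $o(1)$ terms are uniform over this class. For $\mathcal R=\mathcal T_s$ they are also uniform over $s\in[s_1,s_2]$ and over compact ranges of $L$, except for the single use of Lemma 5, to which we return in part (iv).

Place the origin at $x_f$, so that the lattice becomes a translate of $n^{-1}\mathbf Z^d$. Let $x^\circ$ be a lattice point nearest to the origin, so $|x^\circ|\le C/n$. Write $P=P_f$, $M=M_f\in[1/\gamma,\gamma]$ and $V=M-P$.

The polynomial $P$ is bounded on a fixed ball, so its coefficients are bounded. As $f$ is bounded, $|f(x)-P(x)|\le C|x|^s$ on all of $\mathbf R^d$. We have $P(0)=M$ and $DP(0)=0$. Since $s>\beta$, Assumption 1.2 gives $|f-P|\le(M-f)/2$ near the origin. Therefore

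$$\tfrac12\max\big(\gamma^{-1}|x|^\beta,\ \mu_f|x|^2\big)\le V(x)\le C|x|^2,\qquad|x|\le c.\tag{6}$$

Convolution with $K_h$ reproduces polynomials, so

$$\mathbb E\hat f_h=P+B_h,\qquad|B_h(x)|+h|DB_h(x)|\le C(h+|x|)^s.\tag{7}$$

Put $Z(g)=\int g\,d\mathbb P_n-\int gf$. Since $f\le M$, Bernstein's inequality gives

$$\mathbb P\Big(|Z(g)|>\|g\|_2\sqrt{2Mu/n}+\|g\|_\infty u/n\Big)\le2e^{-u}.\tag{8}$$

In every application $u\le C\ell$, and there is a number $v$ with $\|g\|_2\le v$ and $\|g\|_\infty\le Cv(w/h_0)^{d/2}$. The second term in (8) is then at most $vn^{-1/2-c}$.

Let $h_*$ be the largest member of $\mathcal H$ not exceeding $c_*(\ell/n)^{1/(2s+d)}$, where $c_*$ is a small constant fixed in the next proof. It exists because $s>2$. Put $\sigma_*=\sigma_{h_*}\asymp\varphi_{n,s}$. For $h\le h_*$,

$$h^{s-1}\le c_*^{s+d/2}\sigma_h.\tag{9}$$

**Lemma 7** *There is an event $\Omega$ with $\mathbb E|x_n^*|^p\mathbf 1_{\Omega^c}\le Cn^{-p}$ on which the following statements hold.*

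1. *$\hat M=M+o(1)$ and $x^\circ\in G_0$.*
2. *The point $x^\circ$ satisfies (a) at all $h\le h_*$.*
3. *If $x\in G_0$ satisfies (a) at some $h\le h_*$, then $|x|^{\beta-1}+\mu_f|x|\le C\sigma_h$.*

*Proof.* Let $\Omega$ be the event that $|X_1|\le n/2$ and that, for all $h\in\mathcal H$ and all lattice points $x,y$ of norm at most $2n$,

$$|\bar f(x)-\mathbb E\bar f(x)|\le C\ell^{1/2}h_0^2,$$

$$\big|Z\big(K_h(x-\cdot)-K_h(y-\cdot)\big)\big|\le3\|DK\|_2\sqrt{(d+p)M}\,\sigma_h|x-y|.$$

There are at most $C\ell n^{4d}$ inequalities. The function in the second has $L_2$ norm at most $\|DK\|_2h^{-1-d/2}|x-y|$. Using (8) with $u=(4d+2p+1)\ell$ and Assumption 1.1, we get $\mathbb P(\Omega^c)\le Cn^{-2p}$. Since $|x_n^*|\le|X_1|+n$, the Cauchy–Schwarz inequality gives $\mathbb E|x_n^*|^p\mathbf 1_{\Omega^c}\le Cn^{-p}$.

Now work on $\Omega$. Then $x^\circ\in G$, and $G$ lies in the ball of radius $2n$. We have $\mathbb E\bar f\le M$ and $\mathbb E\bar f(x^\circ)\ge M-Ch_0^2$. Hence $|\hat M-M|\le C\ell^{1/2}h_0^2$ and $x^\circ\in G_0$. Every $x\in G_0$ has $\mathbb E\bar f(x)\ge M-2\ell h_0^2$, so $|x|\le n^{-c}$ by Assumption 1.2.

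Let $x\in G_0\setminus\{x^\circ\}$ and $h\le h_*$. Treating $|x|\le h$ and $|x|>h$ separately in (7), we obtain

$$|B_h(x)-B_h(x^\circ)|\le Ch^{s-1}|x-x^\circ|+C|x|^s.$$

By (6), the last term is at most $V(x)/2$. Also $V(x^\circ)\le Cn^{-2}\le Cn^{-1}|x-x^\circ|$. The random part of $\hat f_h(x^\circ)-\hat f_h(x)$ is at most $\tau_h|x-x^\circ|/2$ in absolute value. For small $c_*$, (9) therefore gives

$$\hat f_h(x^\circ)-\hat f_h(x)\ge V(x)/2-\tau_h|x-x^\circ|.\tag{10}$$

This proves item 2. If $x$ satisfies (a), then (10) gives $V(x)\le4\tau_h|x-x^\circ|\le8\tau_h|x|$, and item 3 follows from (6). For $x=x^\circ$, item 3 holds because $|x^\circ|\le C/n$ and $\mu_f\le\gamma$. $\square$

Let $\Omega_*$ be the part of $\Omega$ on which $x^\circ$ is accepted at every $h\le h_*$, and put

$$W=\frac{\mu_f|x_n^*|}{\sigma_*}+\frac{|x_n^*|}{\sigma_*^{1/(\beta-1)}}.$$

**Lemma 8** *We have $W\le C$ on $\Omega_*$, and $\mathbb EW^p\mathbf 1_{\Omega_*^c}\to0$.*

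*Proof.* On $\Omega_*$ the estimator is accepted at $h_*$, so Lemma 7 gives the first claim. Since $W\le C\sqrt n\,|x_n^*|$, the contribution of $\Omega^c$ tends to zero.

On $\Omega\setminus\Omega_*$, let $h\le h_*$ be the first bandwidth at which $x^\circ$ is not accepted. Then $h>h_0$, and both (b) and (c) fail at $x^\circ$. The estimator is accepted at $h/2$, so $W\le C\sigma_h/\sigma_*$. Thus

$$\mathbb EW^p\mathbf 1_{\Omega\setminus\Omega_*}\le C\sum_{h\le h_*}(\sigma_h/\sigma_*)^p\,\pi_h,\tag{11}$$

where $\pi_h$ is the probability that $\Omega$ occurs and both (b) and (c) fail at $(x^\circ,h)$.

*The range $h_*/\ell<h\le h_*$.* By (7), (9) and $s>2$,

$$|\mathbb ED\hat f_{h/w}(x^\circ)|\le C/n+C(h/w)^{s-1}=o(\sigma_h/w).$$

Apply (8) to each coordinate, with $v=C(w/h)^{1+d/2}$ and $u=c\ell/w^{d+4}\asymp\sqrt\ell$. This gives

$$\mathbb P\Big(|D\hat f_{h/w}(x^\circ)-\mathbb ED\hat f_{h/w}(x^\circ)|>\frac{\sigma_h}{2w}\Big)\le Ce^{-c\sqrt\ell}.\tag{12}$$

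So $\pi_h\le Ce^{-c\sqrt\ell}$. Since $\sigma_h/\sigma_*\le\ell^{1+d/2}$, this range contributes $o(1)$ to (11).

*The range $h\le h_*/\ell$.* With the cells used in $\Gamma_h(x)$, put

$$\xi_h(x)=\Big(\sum_I|I|^{-1}Z(\mathbf 1_I)^2\Big)^{1/2}.$$

The polynomial $Q(y)=P(y)-DP(x^\circ)\cdot(y-x^\circ)$ is admissible in $\Gamma_h(x^\circ)$, because $m\to\infty$. Hence

$$\Gamma_h(x^\circ)\le\xi_h(x^\circ)+C(wh)^{d/2}\{(wh)^s+1/n\}\le\xi_h(x^\circ)+n^{-1/2}.$$

As $\log(1/h)\asymp\ell$, failure of (c) on $\Omega$ implies

$$n\xi_h^2(x^\circ)\ge(1-o(1))\,p(d+2)M\log(1/h).$$

Now $\xi_h(x^\circ)$ is the supremum of $Z(\sum_I\alpha_I|I|^{-1/2}\mathbf 1_I)$ over unit vectors $\alpha\in\mathbf R^N$. These functions have $L_2$ norm one and are bounded by $(w/h)^{d/2}$. The sphere has a $1/\ell$-net of at most $(3\ell)^N$ points, and the maximum over the net is at least $(1-1/\ell)\xi_h(x^\circ)$. Because $N\asymp\ell^{d/(d+4)}$, the net has $n^{o(1)}$ points. So (8) gives

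$$\pi_h\le n^{o(1)}h^{p(d+2)/2}.$$

This range therefore contributes at most $n^{-p/2+o(1)}\sigma_*^{-p}$ to (11), which tends to zero because $r_s<1/2$. $\square$

**Lemma 9** *On $\Omega_*$, outside an event of probability $o(1)$,*

$$|DP(x_n^*)|\le(1+o(1))\,\psi_n(P).$$

*Proof.* On $\Omega_*$ we have $|x_n^*|\le C\sigma_*^{1/(\beta-1)}\le h_*n^{-c}$, since $\sigma_*\asymp h_*^{s-1}$ and $s>\beta$. Put $k=h_*/w$. We claim that with probability $1-o(1)$, all lattice points with $|x|\le h_*n^{-c}$ satisfy

$$|D\hat f_k(x)-\mathbb ED\hat f_k(x)|\le\sigma_*/w,\qquad\xi_{h_*}(x)\le w^{-1}\sqrt{\ell/n}.\tag{13}$$

At $x^\circ$, both inequalities hold with half of the right-hand side, with probability $1-o(1)$. For the first, use (12). For the second, use Markov's inequality and $\mathbb E\xi_{h_*}^2(x^\circ)\le MN/n\le Cw^{-8}\ell/n$.

Moving from $x^\circ$ to $x$ translates each cell, and the kernel, by a fraction at most $n^{-c'}$ of $k$. The resulting change in $|I|^{-1/2}\mathbf 1_I$, and in each coordinate of $k^{1+d/2}DK_k(x-\cdot)$, has $L_2$ norm at most $n^{-c''}$ and supremum at most $Ck^{-d/2}$. Apply (8) with $u=C\ell$ and a union bound. With probability $1-o(1)$, the values of $Z$ at all these changes are at most $n^{-1/2-c'''}$ in absolute value. Since $N$ and $w$ are $n^{o(1)}$, this proves (13).

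The estimator satisfies (b) or (c) at $h_*$. In case (b), (7) and (13) give

$$|DP(x_n^*)|\le2\sigma_*/w+Ck^{s-1}=o(\psi_n(P)).$$

In case (c), note that $\log(1/h_*)\sim\ell/(2s+d)$. By (13), there is a polynomial $Q$ of degree at most $m$ with

$$DQ(x_n^*)=0,\qquad\|\Pi(f-Q)\|_2\le(1+o(1))\,\varepsilon_n,$$

where $\Pi$ averages over the cells of $\Gamma_{h_*}(x_n^*)$. On these cells $f=P+LR$ with $R\in\mathcal R$.

Define $b\asymp h_*$ by $Lb^{s+d/2}=\varepsilon_n$, and set

$$S_n(z)=\frac{(P-Q)(bz)}{Lb^s},\qquad R_n(z)=b^{-s}R(bz),\qquad z_n=x_n^*/b.$$

These satisfy the hypotheses of Lemma 5. That lemma applies along every sequence of densities and samples under consideration, so its conclusion is uniform. Hence

$$|DP(x_n^*)|=Lb^{s-1}|DS_n(z_n)|\le(A(\mathcal R)+o(1))\,L^{1-2r_s}\varepsilon_n^{2r_s}.\qquad\square$$

**Proof of Theorem 2.** Part (i) follows from Lemma 8.

In (ii) and (iii) we have $\Psi_n(P)\asymp\sigma_*^{1/(\beta-1)}$, uniformly in $f$. Thus $Y=|x_n^*|/\Psi_n(P)$ is at most $CW$. Also

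$$|DP(x)|\ge(1-o(1))\,a_P\beta_P|x|^{\beta_P-1},\qquad x\to0,$$

uniformly in $f$. In (iii) this is Lemma 4. In (ii) it follows from $|DP(x)|\ge\lambda_f|x|-C|x|^2$ and $2/\gamma\le\lambda_f\le C$.

By Lemma 9, $Y\le1+o(1)$ on $\Omega_*$, apart from an event of probability $o(1)$ on which $Y\le C$. By Lemma 8, $\mathbb EY^p\mathbf 1_{\Omega_*^c}\to0$. This proves (ii) and (iii).

For (iv) it suffices to consider sequences $(s_n,L_n)\to(s,L)$ with $s$ not an integer. The proof of Lemma 5 applies unchanged to $R_n\in\mathcal T_{s_n}$ and gives the bound $A(\mathcal T_s)$, since the weak limits lie in $\mathcal T_s$. It remains to show that $\liminf A(\mathcal T_{s_n})\ge A(\mathcal T_s)$.

A maximizer $S$ in (5) has degree less than $s$. So the functions $(|S|-|z|^{s_n})_+$ vanish outside a fixed ball, and dominated convergence gives $\limsup\int(|S|-|z|^{s_n})_+^2\le1$. For every $\theta\in(0,1)$, the polynomial $\theta S$ is therefore feasible in (5) at $s_n$ for large $n$. $\square$

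### 4.3 Proof of Theorem 1

Write $M=P(0)$, $a=a_P$, $\beta=\beta_P$ and $A=A(\mathcal R)$. Let $V$ and $q$ be as in Lemma 4, let $(S,R)$ attain the supremum in (1), and fix $0<\eta<1$.

**Aligning the perturbation.** Define $\bar h$ and $\bar t$ by

$$L\bar h^{s+d/2}=(1-\eta)\varepsilon_n,\qquad a\beta\,\bar t^{\,\beta-1}=AL\bar h^{s-1}.$$

Since $s>\beta$, we have $\bar t/\bar h\to0$. Let $z_n$ minimize $S$ on the sphere of radius $\bar t/\bar h$. Then $z_n/|z_n|\to-DS(0)/A$, and $DS(z_n)=-\nu_nz_n/|z_n|$ with $\nu_n\to A$.

The ratio $L(\theta\bar h)^{s-1}\nu_n/q'(\theta\bar t)$ is continuous in $\theta\in[1/2,2]$ and converges to $\theta^{s-\beta}$. It therefore equals one at some $\theta_n\to1$. Put $h=\theta_n\bar h$ and $t=\theta_n\bar t$, so that

$$t\sim(1-\eta)^{2r_s/(\beta-1)}\,\Psi_n(P).\tag{14}$$

Let $x_0$ minimize $V$ on the sphere of radius $t$, and choose an orthogonal matrix $O$ with $Ox_0=hz_n$. Put $S_n(x)=Lh^sS(Ox/h)$ and $\Phi(x)=q(|x|)$. By construction,

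$$\Phi\le V,\qquad\Phi(x_0)=V(x_0),\qquad DS_n(x_0)=-D\Phi(x_0).\tag{15}$$

**The two densities.** On a small fixed ball $B=\{|x|\le\rho\}$ define

$$f_0=P-S_n,\qquad f_1=P+Lh^sR(O\,\cdot/h).$$

For small $\rho$, both functions lie in $[M/2,2M]$ and have integral at most $1/2$ over $B$. Fix a bounded set $U$ of volume $4/M$, disjoint from $B$. Let each $f_i$ vanish outside $B\cup U$, and let it take on $U$ the constant value that makes it a density. These values lie in $[M/8,M/4]$.

For small $\rho$ we also have $M-f_1(x)\ge(a/2)|x|^\beta$ on $B$. Thus $f_1\in\mathcal F^P$, with mode $0$, when $\gamma$ is large.

We next locate the mode of $f_0$. Away from the origin, the eigenvalues of $D^2\Phi(x)$ are among $q''(|x|)$ and $q'(|x|)/|x|$. On $B$ they are bounded, and at least $c|x|^{\beta-2}$. By homogeneity and compactness,

$$\int_0^1(1-u)\,|x_0+u(x-x_0)|^{\beta-2}\,du\ge c(|x|+t)^{\beta-2}.$$

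Since $\deg S\le s$, we have $|D^2S_n(x)|\le C(|x|+h)^{s-2}$. Taylor's formula for $\Phi+S_n$, together with (15), now gives for $x\in B$

$$f_0(x_0)-f_0(x)\ge\big\{c(|x|+t)^{\beta-2}-C(|x|+h)^{s-2}\big\}|x-x_0|^2.$$

Here $h^{s-2}\asymp t^{\beta-2}(t/h)=o(t^{\beta-2})$ and $|x|^{s-2}\le\rho^{s-\beta}|x|^{\beta-2}$. After decreasing $\rho$, we obtain

$$f_0(x_0)-f_0(x)\ge c(|x|+t)^{\beta-2}|x-x_0|^2\ge c|x-x_0|^\beta,\qquad x\in B.$$

So $f_0$ has mode $x_0$ and curvature $\mu_{f_0}\ge ct^{\beta-2}$. On $B$ it is a polynomial of degree at most $s$. Hence, for large $\gamma$, it belongs to $\mathcal F(\mathcal T_{s'},1,\beta,\gamma)$ for every $s'>s$. Neither $\rho$ nor the required size of $\gamma$ depends on $\eta$, $s'$ or $n$.

**Information.** On $B$ we have $f_1-f_0=Lh^s(S+R)(O\,\cdot/h)$, so

$$\int_B(f_1-f_0)^2\le\big((1-\eta)^2+o(1)\big)\varepsilon_n^2.$$

Since $S+R\in L_2$, the region $|x|>\sqrt h$ contributes only $o(\varepsilon_n^2)$ to this integral. On $|x|\le\sqrt h$, both densities converge uniformly to $M$. The Cauchy–Schwarz inequality on the two regions gives $\int_B|f_1-f_0|=o(\varepsilon_n)$, so the values on $U$ differ by $o(\varepsilon_n)$. In the notation of Lemma 6,

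$$nI_n\le\big((1-\eta)^2+o(1)\big)\frac{n\varepsilon_n^2}{2M}=\big((1-\eta)^2+o(1)\big)\,p\big(\tfrac12-r_s\big)\log n.$$

**Conclusion.** Choose $s'$ so large that $r_{s'}-r_s>(1-\eta)^2(\frac12-r_s)$. Recall that $t^{\beta-1}=n^{-r_s+o(1)}$. By (4) and Markov's inequality,

$$\mathbb P_{f_0}(|x_n-x_0|>\eta t)\le\frac{n^{-pr_{s'}+o(1)}}{(c\eta t^{\beta-1})^p}=n^{-p(r_{s'}-r_s)+o(1)}.\tag{16}$$

By Lemma 6, the same event has $\mathbb P_{f_1}$-probability tending to zero. On its complement $|x_n-x_{f_1}|=|x_n|\ge(1-\eta)t$. By (14),

$$\liminf_{n\to\infty}\operatorname{Risk}_n(x_n,\mathcal F^P)\ge(1-\eta)^{p+2pr_s/(\beta-1)}.$$

Letting $\eta\to0$ completes the proof. $\square$

**Remark 2.** The curvature weight in (4) affects only the constant. Suppose instead that $\sup_f\mathbb E_f|x_n-x_f|^p\le n^{-pr_s/(\beta-1)+o(1)}$ on the same classes. The exponent in (16) is then divided by $\beta-1$. Running the proof with $\varepsilon_n/\sqrt{\beta-1}$ in place of $\varepsilon_n$ gives the lower bound $(\beta-1)^{-pr_s/(\beta-1)}$ in Theorem 1. So the rate $\varphi_{n,s}^{1/(\beta_P-1)}$ remains optimal under this unweighted notion of adaptivity.

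### 4.4 Proof of Proposition 3

Suppose that the limit superior is finite. For all large $s$ and all $|x_1|\le1/2$,

$$c_0(|x|^2/4-1)_+\le\tfrac12L^*|x-x_1|^s,\qquad x\in\mathbf R^d.\tag{17}$$

The left side is the Taylor remainder of $f_0$ at $x_1$. In particular $f_0\in\mathcal F_{s'}$ for all large $s'$, so $\mathbb E_{f_0}|x_n|^p\le n^{-p/2+o(1)}$.

Fix a large $s>3$. Let $k$ be the largest odd integer below $s$, and let $T_k$ be the Chebyshev polynomial. Take a smooth radial function $\chi$ with values in $[0,1]$, equal to one on $|z|\le1$ and zero on $|z|\ge2$. Put $g(z)=T_k(z_1/2)\chi(z)$. Then $\int g=0$, $|g|\le1$ and $|Dg(0)|=k/2$. Since $|T_k(u)|\le\max(1,|2u|^k)$, the Taylor remainder of $g$ at $0$ is at most $|z|^s$. Set

$$f_1=f_0+\tfrac12L^*h^sg\Big(\frac{\cdot-x_1}{h}\Big),\qquad h^{2s+d}=\frac{c_1\log n}{sn},\qquad x_1=\frac{L^*h^{s-1}}{c_0}Dg(0).$$

Then $Df_1(x_1)=0$, and the perturbation tends to zero together with its first three derivatives. With (17), this shows that $f_1\in\mathcal F_s$ for large $n$, with mode $x_1$.

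With constants independent of $s$, we have

$$nI_n\le\frac{Cc_1\log n}{s},\qquad\frac12-r_s\ge\frac cs.$$

Also $\mathbb P_{f_0}(|x_n|>|x_1|/2)\le n^{-p(1/2-r_s)+o(1)}$. So Lemma 6 applies for a small $c_1$ independent of $s$. Under $f_1$, with probability tending to one,

$$|x_n-x_1|\ge|x_1|/2\ge c\,s^{1-r_s}\varphi_{n,s}\ge c\sqrt s\,\varphi_{n,s}.$$

The limit superior is therefore at least $cs^{p/2}$ for every large $s$, a contradiction. $\square$

**Remark 3.** Theorem 2 of Klemelä (2005) assumes kernels $K_s$, $s\ge s_*$, satisfying his Condition 1 with bounds uniform in $s$. No such family exists. Item 3 of that condition forces $D_1K_s$ to vanish outside the unit ball. Items 1, 2 and 4 give $|\int T_k(z_1)D_1K_s(z)\,dz|=k$ for odd $k<s$. Hence $\|D_1K_s\|_2\ge ck$, contrary to item 5. This obstruction comes from the unbounded range of $s$.
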